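\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Universality of the nonlinear response]{Universality of the nonlinear response to drift perturbations for stochastic differential equations in $\T^d$, $d\geq2$}
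\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider stochastic differential equations on the flat torus $\T^d$ with unit additive noise and drift $b+r\eta$, where $\eta$ ranges over a compact set of continuous vector fields and $r\in(0,1]$. For $d\ge2$ we prove that the response is universal: every continuous map from perturbations to probability measures is, to any given accuracy in the Wasserstein distance, the map sending $\eta$ to the stationary measure, for a suitable smooth drift with $\|b\|_\infty\le Cr^{-1/(d-1)}$. This order is optimal. Indeed, for every bounded drift the response series converges up to amplitudes of order $(1+\|b\|_\infty)^{1-d}$, however slowly the process mixes.

We then turn to the optimal response problem on the unit ball of $H^p$, $p>d/2$, for a non-constant continuous observable. Below a small multiple of the critical amplitude, the maximiser of the linear response is optimal up to an explicit quadratic error. At a large constant multiple, there are drifts for which it nearly minimises the expectation, its opposite nearly maximises it, and continuous ascent from the unperturbed system is trapped.
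\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Linear response theory describes how a stationary measure moves under an infinitesimal change of the dynamics, see \cite{Ruelle,HM}. It also suggests a way of controlling statistics: among the admissible perturbations, choose the one with the largest first-order effect on an observable. This \emph{optimal response} problem has been solved for Markov chains \cite{ADF}, for kernel operators \cite{AFG} and for hyperbolic maps \cite{GN}, and data-driven versions are now available \cite{FGP}. Del Sarto, Flandoli, Galatolo, Jain and Ni \cite{DFGJN} solve it for stochastic differential equations (SDEs) on $\T^d$ with an arbitrary bounded drift, when the perturbations of the drift range over the unit ball of a Hilbert space embedded in $L^\infty$.

Any actual intervention has a finite amplitude. One therefore needs to know up to which amplitude the linear theory can be trusted, and what survives beyond it. The first question goes back to van Kampen \cite{vK}. Estimates based on the spectral gap answer it poorly, because the gap can be exponentially small in the size of the drift. As for the second, one might hope that non-degenerate noise forces some structure on the response. It does so at equilibrium, where adding a gradient $\nabla U$ to a gradient drift just multiplies the stationary density by $e^{2U}$, up to normalisation.

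In this paper we answer both questions for the class of equations of \cite{DFGJN}. For $d\geq 2$ and drifts of size $M\geq1$ there is a critical amplitude, of order $M^{1-d}$. Below it, the response is given by a convergent power series, with bounds that are uniform over all such drifts. Above it, \emph{every} continuous dependence of the stationary measure on the perturbation can be approximated, uniformly on any compact set of continuous perturbations. The two regimes meet without a logarithmic gap. Moreover, the linear response and the finite response of an observable can be prescribed independently. These are statements about the class of bounded drifts: the drift is constructed from the prescribed response, and a particular model may be linear on a much larger range.

Our construction confines the particle near a long, tightly folded curve. Along a curve the stationary density is the exponential of twice the work done by the perturbation. An antisymmetric term in the generator, which does not change the unperturbed density, lets us switch this work off on any chosen portions of the curve. The remaining portions add up prescribed linear functionals of the perturbation, and normalised exponentials of linear functionals are dense. The optimal amplitude is reached by a curve that uses a positive fraction of the sites of a lattice of mesh comparable to $1/M$, while its distant strands stay insulated from each other. The matching upper bound follows from an isoperimetric argument on the level sets of the ratio of two stationary densities.

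The closest precursors that we know concern finite state spaces. O'Cinneide \cite{OC} showed that the relative sensitivity of the stationary law of a Markov chain is controlled by the number of states, regardless of the mixing time; see also \cite{OH}, and \cite{GCH} for one-dimensional diffusions. Our upper bound is a continuum counterpart of this fact. Its proof combines Talenti's level-set method \cite{Talenti} with an energy identity of the kind used in \cite{BKS}. The range of input--output maps computed by stationary laws of jump processes is studied in \cite{FDMV}. There the network, and the transitions on which the input acts, can be chosen. Here the state space, the noise and the way the perturbation acts are all fixed, and only the drift is free.

The construction also borrows ideas from elsewhere. Thin conducting fibres are used in \cite{CS} to realise general Dirichlet forms as limits of diffusions. Our antisymmetric term plays the role of a Hall conductivity, whose effect in composites is studied in \cite{BM}. The folded curve is a lattice version of Osgood's arc of positive area \cite{Osgood}. To our knowledge, neither the universality nor the critical amplitude was known.

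Section \ref{sec:main} contains the statements. Section \ref{sec:densities} gives the estimates on stationary densities, and Section \ref{sec:series} deduces the convergence of the response series. The drift associated with a curve is built in Section \ref{sec:wire} and is used in Section \ref{sec:univ} to prove universality. Section \ref{sec:opt} treats optimal response. The curves are constructed in Appendix \ref{app}.

\subsection*{Notation}
We write $\T^d=\R^d/\Z^d$, $\mu(\phi)=\int\phi\,d\mu$ and $\osc u=\sup u-\inf u$. The space $\Prob(\T^d)$ of probability measures carries the $1$-Wasserstein distance $\cW$, which metrises weak convergence. The space $C(\T^d;\R^d)$ carries the supremum norm. Unlabelled constants $C$ may change from line to line.

\section{Main results}\label{sec:main}

For $b,\eta\in L^\infty(\T^d;\R^d)$ and $r\ge0$, consider
\[
dX_t=\big(b(X_t)+r\eta(X_t)\big)\,dt+dW_t ,
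\]
and let $\mu_{b+r\eta}=f_{b+r\eta}\,dx$ be the unique stationary probability measure. Our main result is the following.

\begin{theorem}[Universality of the response]\label{thm:univ}
Let $d\ge2$, let $P\subset C(\T^d;\R^d)$ be compact, let $G\colon P\to\Prob(\T^d)$ be continuous, and let $\delta>0$. There are constants $C_0,C_1,\dots$ such that, for every $r\in(0,1]$, some $b\in C^\infty(\T^d;\R^d)$ satisfies
\begin{equation}\label{eq:size}
\|D^kb\|_\infty\le C_k\,r^{-\frac{k+1}{d-1}},\qquad k\ge0,
\end{equation}
and
\[
\sup_{\eta\in P}\cW\big(\mu_{b+r\eta},G(\eta)\big)\le\delta .
\]
\end{theorem}

One drift serves for all $\eta\in P$, and $P$ may be infinite-dimensional. For instance, $P$ may be the closed unit ball of $H^p(\T^d;\R^d)$ with $p>d/2$, or that of the reduced perturbation space in the high-dimensional example of \cite{DFGJN}.

The next result shows that the drift cannot be of smaller order. Define the response coefficients
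\[
R_n(\phi,\eta):=\frac1{n!}\frac{d^n}{dt^n}\mu_{b+t\eta}(\phi)\Big|_{t=0},
\]
so that $R_1$ is the linear response $R$ of \cite{DFGJN}.

\begin{theorem}[Range of the perturbative regime]\label{thm:series}
For every $d\ge1$ there is a constant $K_d$ with the following property. Let $b,\eta\in L^\infty(\T^d;\R^d)$ and
\[
\kappa:=K_d\,(1+\|b\|_\infty)^{d-1}\|\eta\|_\infty .
\]
Then $e^{-\kappa}f_b\le f_{b+\eta}\le e^{\kappa}f_b$ on $\T^d$. For every $\phi\in L^1(\T^d)$ the response coefficients exist and satisfy
\[
|R_n(\phi,\eta)|\le\kappa^n\mu_b(|\phi|),\qquad n\ge1 .
\]
If $\kappa<1$, then $\mu_{b+\eta}(\phi)=\mu_b(\phi)+\sum_{n\ge1}R_n(\phi,\eta)$.
\end{theorem}

For $d=1$ these bounds do not depend on $b$, so universality fails on the circle. For $d\ge2$ the two theorems locate the transition.

\begin{corollary}[The critical amplitude]\label{cor:threshold}
Let $d\ge2$, let $P\subset C(\T^d;\R^d)$ be compact with at least two elements, and let $r_i\in(0,1]$ and $M_i\ge1$ be sequences. The following are equivalent.
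\begin{enumerate}
\item[(i)] Every continuous $G\colon P\to\Prob(\T^d)$ is a uniform limit of maps $\eta\mapsto\mu_{b_i+r_i\eta}$ with $\|b_i\|_\infty\le M_i$.
\item[(ii)] $r_iM_i^{d-1}\to\infty$.
\end{enumerate}
\end{corollary}

By a time change, for noise $\varepsilon\,dW_t$ and drifts bounded by $1$ the critical amplitude is $\varepsilon^{2d}$. We do not claim that \eqref{eq:size} is optimal for $k\ge1$.

Beyond the critical amplitude, no finite number of response coefficients constrains the finite response.

\begin{theorem}[Independence of the linear and the finite response]\label{thm:jet}
Let $d\ge2$, let $P\subset C(\T^d;\R^d)$ be compact, and let $\phi\in C(\T^d)$ be non-constant. Let $F\colon P\to[\min\phi,\max\phi]$ be continuous, let $\Lambda$ be a continuous linear functional on $C(\T^d;\R^d)$, and let $n\ge1$ and $\delta>0$. There are constants $C_k$ such that, for every $r\in(0,1]$, some smooth $b$ satisfies \eqref{eq:size} and, for all $\eta\in P$,
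\[
|\mu_{b+r\eta}(\phi)-F(\eta)|\le\delta,\qquad |R_1(\phi,r\eta)-\Lambda(\eta)|\le\delta,\qquad |R_i(\phi,r\eta)|\le\delta\quad(2\le i\le n).
\]
\end{theorem}

In particular, for \emph{every} non-constant continuous $\phi$ and \emph{every} non-zero continuous $\eta$, the supremum of $|R_1(\phi,\eta)|$ over $\|b\|_\infty\le M$ has exact order $M^{d-1}$ as $M\to\infty$.

Universality also holds for systems in detailed balance driven by non-conservative forces, such as constant forces on a particle in a periodic potential.

\begin{theorem}[Gradient drifts]\label{thm:grad}
Let $d\ge3$, and let $P\subset C(\T^d;\R^d)$ be a compact set in which no two distinct elements differ by the gradient of a function in $C^1(\T^d)$. For every continuous $G\colon P\to\Prob(\T^d)$ and every $\delta>0$ there is $\Phi\in C^\infty(\T^d)$ with
\[
\sup_{\eta\in P}\cW(\mu_{\nabla\Phi+\eta},G(\eta))\le\delta.
\]
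\end{theorem}

Finally, let $\cH\ne\{0\}$ be a Hilbert space embedded in $L^\infty(\T^d;\R^d)$, with $\|\eta\|_\infty\le c_\cH\|\eta\|_\cH$, and let $P$ be its closed unit ball. Fix $\phi\in C(\T^d)$, normalised by $\min\phi=0$ and $\max\phi=1$. The optimal response problem at amplitude $r$ is to maximise
\[
J(\eta):=\mu_{b+r\eta}(\phi),\qquad\eta\in P .
\]
Let $v\in\cH$ be the Riesz representative of $\eta\mapsto R_1(\phi,r\eta)$. When $v\neq0$, the optimal perturbation of \cite{DFGJN} is $\eta_{\mathrm{opt}}=v/\|v\|_\cH$, and $\|v\|_\cH$ is the gain predicted by the linear theory.

\begin{theorem}[Optimal response at finite amplitude]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $b$ be bounded, and suppose that $v\ne0$ and $\kappa:=K_dc_\cH(1+\|b\|_\infty)^{d-1}r\le\frac12$. Then
\[
J(\eta_{\mathrm{opt}})\ge\sup_PJ-4\kappa^2.
\]
If also $\|v\|_\cH\ge48\kappa^2$, then $J$ has exactly one local maximiser on $P$. It is a global maximiser, and the iteration $\eta\mapsto\nabla J(\eta)/\|\nabla J(\eta)\|_\cH$ converges to it geometrically.
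\item[(b)] Suppose that $d\ge2$ and that $\cH$ embeds compactly in $C(\T^d;\R^d)$. Given $\delta\in(0,\frac18)$ and $n\ge1$, there is $C$ such that for every $r\in(0,1]$ some smooth $b$ with $\|b\|_\infty\le Cr^{-1/(d-1)}$ satisfies
\[
|J(0)-\tfrac12|\le\delta,\qquad\big|\|v\|_\cH-\tfrac12\big|\le\delta,\qquad J(\eta_{\mathrm{opt}})\le\delta,\qquad J(-\eta_{\mathrm{opt}})\ge1-\delta .
\]
Moreover, $J$ has at least $n$ local maximisers with value at most $\frac12+\delta$, and no continuous path in $P$ that starts at $0$ and along which $J$ is non-decreasing reaches a value above $\frac12+\delta$.
\end{enumerate}
\end{theorem}

\section{Stationary densities on \texorpdfstring{$\T^d$}{Td}}\label{sec:densities}

\subsection{Preliminaries}
Fix $b\in L^\infty(\T^d;\R^d)$, and write $f=f_b$ and $M=1+\|b\|_\infty$. The density $f$ spans the fixed space of the transfer operator on $L^2(\T^d)$, see \cite[Section 4]{DFGJN}. The operator $g\mapsto\dv(bg-\frac12\nabla g)$ is Fredholm of index zero from $H^1$ to $H^{-1}$. Its range annihilates the constants, and its kernel consists of fixed points of the transfer operator. Hence its kernel is spanned by $f$, and its range is exactly the annihilator of the constants.

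We use two consequences of the De Giorgi--Nash--Moser theory \cite[Theorems 8.20 and 8.22]{GT}. First, $H^1$ solutions of $\dv(bg-\frac12\nabla g+\xi)=0$ with $\xi\in L^\infty$ are continuous. Second, $f$ is positive and satisfies the Harnack inequality
\begin{equation}\label{eq:harnack}
\sup_Qf\le C(d)\inf_Qf\qquad\text{for every cube $Q$ of side at most $1/M$.}
\end{equation}

The stationary current $j:=bf-\frac12\nabla f\in L^2$ is divergence free, and for $g=qf$ we have $bg-\frac12\nabla g=qj-\frac12f\nabla q$. Thus, for $\xi\in L^\infty(\T^d;\R^d)$, the equation
\begin{equation}\label{eq:weak}
\int_{\T^d}\Big(qj-\frac12f\nabla q+f\xi\Big)\cdot\nabla\psi\,dx=0\qquad\text{for all }\psi\in H^1(\T^d)
\end{equation}
has a solution $q\in H^1\cap C(\T^d)$, unique up to an additive constant. We denote by $\cT_b\xi$ the solution with $\mu_b(q)=0$. The ratio $q_\eta:=f_{b+\eta}/f$ solves \eqref{eq:weak} with $\xi=\eta q_\eta$, so
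\begin{equation}\label{eq:fixed}
q_\eta=1+\cT_b(\eta q_\eta).
\end{equation}

\begin{lemma}[Energy identity]\label{lem:energy}
If $q\in H^1\cap C(\T^d)$ solves \eqref{eq:weak} and $\omega$ is bounded and piecewise continuous on the range of $q$, then
\[
\int\omega(q)|\nabla q|^2\,d\mu_b=2\int\omega(q)\,\xi\cdot\nabla q\,d\mu_b .
\]
\end{lemma}
\begin{proof}
Take $\psi=\Omega(q)$, where $\Omega'=\omega$. The field $q\,\omega(q)\nabla q$ is the gradient of an $H^1$ function, so its integral against $j$ vanishes.
\end{proof}

\subsection{A level-set estimate}
The next lemma replaces the spectral gap. It never compares values of $f$ at distant points.

\begin{lemma}\label{lem:level}
Let $a>0$, and let $u\in H^1\cap C(\T^d)$ satisfy
\[
\int_{\{t<u\le t'\}}|\nabla u|^2\,d\mu_b\le a^2\mu_b(\{t<u\le t'\})\qquad\text{for all }t<t' .
\]
Then $\osc u\le C(d)\,aM^{d-1}$.
\end{lemma}
\begin{proof}
Let $N=\lceil4M\rceil$ and $h=1/N$. The $N^d$ cubes $Q=h(z+(0,2)^d)$, $z\in(\Z/N\Z)^d$, cover $\T^d$ with multiplicity at most $2^d$. Put
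\[
f_Q=\inf_Qf,\qquad v_Q(t)=\frac{|Q\cap\{u>t\}|}{|Q|}.
\]
Let $I(v)=\min(v,1-v)^{1-1/d}$ for $0<v<1$, and $I(0)=I(1)=0$. The coarea formula and the relative isoperimetric inequality in a cube give
\[
h^{d-1}\int_t^{t'}I(v_Q(s))\,ds\le C\int_{Q\cap\{t<u\le t'\}}|\nabla u|\,dx .
\]
Multiply by $f_Q$ and sum over $Q$. By the Cauchy--Schwarz inequality, the hypothesis and \eqref{eq:harnack},
\[
h^{d-1}\sum_Qf_Q\int_t^{t'}I(v_Q)\,ds\le Ca\,\mu_b(\{t<u\le t'\})\le Cah^d\sum_Qf_Q\big(v_Q(t)-v_Q(t')\big).
\]
Hence, for almost every $t$,
\begin{equation}\label{eq:cells}
\sum_Qf_Q\,I(v_Q(t))\le Cah\sum_Qf_Q\,\big(-v_Q'(t)\big).
\end{equation}

Fix such a $t\in(\min u,\max u)$, at which all the $v_Q$ are differentiable. A cube with $v_Q(t)\in\{0,1\}$ contributes to neither side, since $v_Q$ then has an extremum at $t$. Not all cubes are of this kind: otherwise overlapping cubes, and hence all cubes, would have the same value of $v_Q(t)$, whereas $\{u>t\}$ and $\{u<t\}$ are both non-empty and open. So \eqref{eq:cells} yields a cube with
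\[
0<v_Q(t)<1\qquad\text{and}\qquad I(v_Q(t))\le Cah\,(-v_Q'(t)).
\]
Let $\Psi(v)=\int_0^vI(s)^{-1}ds$, so that $0\le\Psi\le2d$. Each $\Psi(v_Q)$ is non-increasing. Their sum takes values in $[0,2dN^d]$ and has derivative at most $-1/(Cah)$ almost everywhere on $(\min u,\max u)$. Therefore $\osc u\le CahN^d\le CaM^{d-1}$.
\end{proof}

\section{Perturbations and the response series}\label{sec:series}

\begin{proof}[Proof of Theorem \ref{thm:series}]
Let $u=\log q_\eta$. Apply Lemma \ref{lem:energy} with $\xi=\eta q_\eta$ and $\omega(q)=q^{-2}\mathbf 1_{\{t<\log q\le t'\}}$. This gives
\[
\int_{\{t<u\le t'\}}|\nabla u|^2\,d\mu_b=2\int_{\{t<u\le t'\}}\eta\cdot\nabla u\,d\mu_b .
\]
By Cauchy--Schwarz, Lemma \ref{lem:level} applies with $a=2\|\eta\|_\infty$. Let $K_d$ be twice the constant of that lemma, so that $\osc u\le\kappa$. Since $\mu_b(q_\eta)=1$, the function $u$ vanishes somewhere, and $|u|\le\kappa$.

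The same argument for $q=\cT_b\xi$, with $\omega=\mathbf 1_{(t,t']}$, gives
\begin{equation}\label{eq:T}
\|\cT_b\xi\|_\infty\le\osc\cT_b\xi\le K_dM^{d-1}\|\xi\|_\infty .
\end{equation}
Set $q_0=1$ and $q_n=\cT_b(\eta q_{n-1})$, so that $\|q_n\|_\infty\le\kappa^n$. Iterating \eqref{eq:fixed}, we get $q_{t\eta}=\sum_{n\ge0}t^nq_n$ in $L^\infty$ whenever $|t|\kappa<1$. Hence $R_n(\phi,\eta)=\mu_b(\phi q_n)$, and the remaining assertions follow.
\end{proof}

\section{Diffusions along a lattice path}\label{sec:wire}

Throughout Sections \ref{sec:wire} and \ref{sec:univ} we assume $d\ge2$.

\begin{definition}
Let $h=1/N$, with $N\ge8$ an integer. A \emph{lattice path} of mesh $h$ and length $\ell$ is an injective unit-speed curve $\gamma\colon[0,\ell]\to\T^d$ made of edges of the grid $h\Z^d/\Z^d$. It is \emph{$B$-insulated} if
\begin{equation}\label{eq:ins}
|s-s'|\le Bh\exp\big(B\dist(\gamma(s),\gamma(s'))/h\big)\qquad\text{for all }s,s'\in[0,\ell].
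\end{equation}
\end{definition}

Declare some of the edges \emph{open} and the others \emph{closed}, and let $\cO\subset[0,\ell]$ be the union of the parameter intervals of the open edges. Given $r>0$ and a probability density $w$ on $[0,\ell]$, define
\begin{equation}\label{eq:model}
\Sigma_\eta(s):=2r\int_{\cO\cap[0,s]}\eta(\gamma(t))\cdot\dot\gamma(t)\,dt,\qquad
\bar\mu_\eta(\phi):=\frac{\int_0^\ell\phi(\gamma(s))\,e^{\Sigma_\eta(s)}w(s)\,ds}{\int_0^\ell e^{\Sigma_\eta(s)}w(s)\,ds}.
\end{equation}
The next proposition realises $\bar\mu_\eta$ by a drift of size $1/h$. Its constants do not depend on $h$, $\ell$ or $r$.

\begin{proposition}[The drift associated with a path]\label{prop:wire}
Let $P\subset C(\T^d;\R^d)$ be compact, put $L=1+\sup_{\eta\in P}\|\eta\|_\infty$, and let $B\ge1$ and $\delta>0$. There are constants $C_k=C_k(d,P,B,\delta)$ with the following property. Suppose that $\gamma$ is $B$-insulated, $r\ell\le B$ and $B^{-1}\le\ell w\le B$. Then there is a smooth drift $b$ such that
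\begin{enumerate}
\item[(i)] $\|D^kb\|_\infty\le C_kh^{-k-1}$ for all $k\ge0$, and $b$ is a gradient if all edges are open;
\item[(ii)] $\cW(\mu_{b+r\eta},\bar\mu_\eta)\le\delta$ for all $\eta\in P$;
\item[(iii)] for $\phi\in C(\T^d)$ and $\eta\in P$, the function $t\mapsto\mu_{b+rt\eta}(\phi)$ extends holomorphically to the disc $|t|<1/(20B^2L)$, where it is bounded by $2\|\phi\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use a small parameter $\theta\in(0,1)$ and a large parameter $K\ge\max(16B,1/\theta)$, chosen after $\theta$. Constants $C$ depend only on $d,B,L$. Constants $C_\theta$ may also depend on $\theta$ and $P$, but not on $K$.

\textit{Step 1: definition of the drift.}
Let $U$ be a random variable with density $w$. Let $Z\in\R^d$ be independent of $U$, with independent coordinates of logistic density $\varphi(t)=\frac14\cosh^{-2}(t/2)$. Let $f$ be the density on $\T^d$ of
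\[
Y:=\gamma(U)+hZ/K .
\]
Every derivative of $\varphi$ is bounded by a multiple of $\varphi$. Hence $f$ is smooth and positive, and $|D^kf|\le C(d,k)(K/h)^kf$.

Fix a smooth $\chi\colon[0,\infty)\to[0,1/\theta]$, supported in $[0,\frac12)$ and equal to $1/\theta$ on $[0,\frac{1-\theta}2]$. For each closed edge $e$, with midpoint $m_e$ and direction $\tau_e$, choose a unit vector $\tau_e'\perp\tau_e$. Define the antisymmetric matrix field
\[
A(x):=\sum_{e\text{ closed}}\chi\big(\dist(x,m_e)/h\big)\,(\tau_e\otimes\tau_e'-\tau_e'\otimes\tau_e).
\]
The supports have bounded overlap, so $\|D^kA\|_\infty\le C(d,k,\theta)h^{-k}$. The support of the term indexed by $e$ meets no other edge of the grid. Thus $A=0$ on the open edges. On a closed edge $|(I-A)^{-1}\tau_e|=(1+\chi^2)^{-1/2}$, whence
\begin{equation}\label{eq:valve}
\int_e|(I-A)^{-1}\tau_e|\,ds\le2\theta h .
\end{equation}

Set
\[
b:=\frac{\nabla f+\dv(fA)}{2f},\qquad\text{where }(\dv(fA))_i=\sum_k\partial_k(fA_{ik}).
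\]
Once $\theta$ and $K$ are fixed, (i) holds. The current $bf-\frac12\nabla f=\frac12\dv(fA)$ is divergence free, so $f_b=f$. After an integration by parts, \eqref{eq:weak} becomes
\begin{equation}\label{eq:hall}
\int\big((I+A)\nabla q-2\xi\big)\cdot\nabla\psi\,d\mu_b=0\qquad\text{for all }\psi\in H^1(\T^d).
\end{equation}

\textit{Step 2: functional inequalities.}
Write $\|\cdot\|$ for the norm of $L^2(\mu_b)$. For $g\in H^1\cap C(\T^d)$, put $\bar g(s)=\E\,g(\gamma(s)+hZ/K)$. The density $\frac12e^{-|t|}$ has Poincar\'e constant $4$, and $\frac14e^{-|t|}\le\varphi(t)\le e^{-|t|}$. By bounded perturbation and tensorisation \cite[Chapter 4]{BGL}, the law of $Z$ has Poincar\'e constant at most $16$. Therefore
\begin{equation}\label{eq:trans}
\E|g(Y)-\bar g(U)|^2\le16(h/K)^2\|\nabla g\|^2 .
\end{equation}
Since $w\ge1/(B\ell)$, we also have
\begin{equation}\label{eq:long}
\osc\bar g\le\int_0^\ell\E|\nabla g(\gamma(s)+hZ/K)|\,ds\le B\ell\|\nabla g\| .
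\end{equation}
As $h\le\ell$, these two bounds give
\begin{equation}\label{eq:poinc}
\|g-\mu_b(g)\|\le5B\ell\|\nabla g\| .
\end{equation}
Lemma \ref{lem:energy} with $\omega=1$ and \eqref{eq:poinc} yield $\|\cT_b\xi\|\le10B\ell\|\xi\|$. So $q\mapsto\cT_b(r\eta q)$ has norm at most $10B^2L$ with respect to $\|\cdot\|$, and iterating \eqref{eq:fixed} proves (iii).

From now on fix $\eta\in P$ and let $q=f_{b+r\eta}/f$. The function $g=\sqrt q$ has $\|g\|=1$, and Lemma \ref{lem:energy} with $\omega(q)=1/q$ gives $\|\nabla g\|\le rL$. By \eqref{eq:long}, $0\le\bar g\le1+B^2L$. Using \eqref{eq:trans} and $rh\le B$, we obtain for every Borel set $E$
\begin{equation}\label{eq:ui}
\mu_{b+r\eta}(E)=\E\big[g(Y)^2\mathbf 1_E(Y)\big]\le2(1+B^2L)^2\mu_b(E)+32(BL/K)^2 .
\end{equation}

\textit{Step 3: an approximate potential.}
Since $P$ is compact, mollification at a scale depending only on $\theta$ and $P$ gives a smooth $\tilde\eta$ with
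\[
\|\tilde\eta-\eta\|_\infty\le\theta,\qquad\|\tilde\eta\|_\infty\le L,\qquad\|D\tilde\eta\|_\infty\le C_\theta.
\]
Put
\[
V:=2r(I+A)^{-1}\tilde\eta,\qquad S_0(s):=\int_0^sV(\gamma(t))\cdot\dot\gamma(t)\,dt .
\]
Because $A$ is antisymmetric, $(I+A)^{-1}$ has norm at most $1$. So $|V|\le2rL$, $|DV|\le C_\theta r/h$ and $|S_0|\le2BL$. As $V\cdot\dot\gamma=2r\tilde\eta\cdot(I-A)^{-1}\dot\gamma$, inequality \eqref{eq:valve} gives
\begin{equation}\label{eq:S0}
|S_0-\Sigma_\eta|\le6BL\theta\qquad\text{on }[0,\ell].
\end{equation}

Let $\cC$ be the set of points $x=\gamma(s)+y$ with $y\perp\dot\gamma(s)$ and $|y|\le\frac14\dist(s,h\Z)$. It is a union of convex double cones, one around each edge, which meet only at vertices. On $\cC$ define
\[
S(x):=S_0(s)+V(\gamma(s))\cdot y .
\]
Then $|S|\le3BL$. In the interior of a cone with axis $\tau$ we have $\nabla S=V(\gamma(s))+\big((DV(\gamma(s))\tau)\cdot y\big)\tau$, and hence
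\begin{equation}\label{eq:inside}
|\nabla S(x)-V(x)|\le C_\theta r|y|/h .
\end{equation}

To extend $S$, let $\rho(x)=\dist(x,\gamma)/h$. Let $d_*(x,x')$ be the infimum of $\int e^{2B\rho}$, with respect to arc length, over curves joining $x$ to $x'$. We claim that
\begin{equation}\label{eq:lip}
|S(x)-S(x')|\le C_\theta r\,d_*(x,x'),\qquad x,x'\in\cC .
\end{equation}

Suppose first that $\dist(x,x')<h/2$. Disjoint edges are at distance at least $h$, and $|y|\le h/8$ on $\cC$. So $x$ and $x'$ lie in the same cone or in consecutive cones. On each cone $S$ is $C_\theta r$-Lipschitz. Consecutive cones are separated by an angle larger than $\pi/3$, so the broken line from $x$ to $x'$ through their common vertex has length at most $2\dist(x,x')$. This proves \eqref{eq:lip} in this case.

Suppose now that $\dist(x,x')\ge h/2$, and let $s,s'$ be the parameters of $x,x'$. Cut any curve from $x$ to $x'$ into pieces of length between $h/2$ and $h$. To each division point associate a nearest point $\gamma(s_i)$ of the path, using $s$ and $s'$ at the two ends. If $\rho_i$ is the minimum of $\rho$ on the $i$th piece, then $\dist(\gamma(s_{i-1}),\gamma(s_i))\le h(2\rho_i+3)$. By \eqref{eq:ins},
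\[
|s_i-s_{i-1}|\le Be^{3B}h\,e^{2B\rho_i}\le2Be^{3B}\int_{i\text{th piece}}e^{2B\rho}.
\]
Summing gives $|s-s'|\le Cd_*(x,x')$. Since $|S(x)-S(x')|\le2rL(|s-s'|+h/4)$, the claim follows.

Extend $S$ to $\T^d$ by McShane's formula for the metric $d_*$, and truncate it at $\pm3BL$. The extension still satisfies \eqref{eq:lip}. In particular it is Lipschitz, and
\begin{equation}\label{eq:outside}
|S|\le3BL,\qquad|\nabla S-V|\le C_\theta r\,e^{2B\rho}\quad\text{a.e. on }\T^d .
\end{equation}

\textit{Step 4: the residual is small.}
We have $\rho(Y)\le|Z|/K$. If $\dist(U,h\Z)>5h|Z|/K$, then $Y$ lies in the interior of a cone, with $|y|\le h|Z|/K$. Since $w\le B/\ell$, the complementary event has probability at most $10B\,\E|Z|/K$. Also $\E e^{8B|Z|/K}\le\E e^{|Z|/2}<\infty$. By \eqref{eq:inside}, \eqref{eq:outside} and Cauchy--Schwarz,
\[
\|\nabla S-V\|^2\le C_\theta r^2\big(K^{-2}+K^{-1/2}\big).
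\]
Moreover, \eqref{eq:lip} along the segment from $\gamma(U)$ to $Y$ gives
\[
\E|S(Y)-S_0(U)|\le C_\theta rh\,K^{-1}\E\big[|Z|e^{2B|Z|/K}\big]\le C_\theta/K .
\]
Define the residual
\[
\cE:=(I+A)\nabla S-2r\eta=(I+A)(\nabla S-V)+2r(\tilde\eta-\eta).
\]
We now fix $K$, depending only on $d,P,B,\theta$, so large that
\begin{equation}\label{eq:res}
\|\cE\|\le3r\theta,\qquad\E|S(Y)-S_0(U)|\le\theta .
\end{equation}

\textit{Step 5: comparison of the measures.}
Let $u=\log q-S$. Equation \eqref{eq:hall} with $\xi=r\eta q$ reads
\[
\int q\big((I+A)\nabla u+\cE\big)\cdot\nabla\psi\,d\mu_b=0 .
\]
Take $\psi=-e^{-u}$. Since $qe^{-u}=e^S$ and $A$ is antisymmetric,
\[
\int e^S|\nabla u|^2\,d\mu_b=-\int e^S\,\cE\cdot\nabla u\,d\mu_b .
\]
Hence $\|\nabla u\|\le e^{3BL}\|\cE\|$. By \eqref{eq:poinc}, \eqref{eq:res} and $r\ell\le B$, we get $\|u-\mu_b(u)\|\le C\theta$.

Let $\nu=e^S\mu_b/\mu_b(e^S)$ and $E=\{|u-\mu_b(u)|>\sqrt\theta\}$. Chebyshev's inequality gives $\mu_b(E)\le C\theta$. So $\nu(E)\le C\theta$, because $S$ is bounded, and $\mu_{b+r\eta}(E)\le C\theta$ by \eqref{eq:ui}. Outside $E$, the density $d\mu_{b+r\eta}/d\nu$ equals a constant up to a factor $e^{\pm\sqrt\theta}$. It follows that the total variation distance between $\mu_{b+r\eta}$ and $\nu$ is at most $C\sqrt\theta$.

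Finally, $\nu$ is the law of $Y$ under the normalised weight $e^{S(Y)}$, and $\bar\mu_\eta$ is the law of $\gamma(U)$ under the normalised weight $e^{\Sigma_\eta(U)}$. Both exponents are bounded by $3BL$, and by \eqref{eq:S0} and \eqref{eq:res} they differ by at most $C\theta$ in mean. Since $\E\dist(Y,\gamma(U))\le C/K\le C\theta$, we get $\cW(\nu,\bar\mu_\eta)\le C\theta$. Thus $\cW(\mu_{b+r\eta},\bar\mu_\eta)\le C\sqrt\theta$, and (ii) holds for $\theta$ small.
\end{proof}

\section{Universality of the response}\label{sec:univ}

\subsection{Gibbs maps}
By a \emph{Gibbs map} we mean a map of the form
\begin{equation}\label{eq:gibbs}
\cG(\eta)=\frac{\sum_{i}p_i\,e^{\Lambda_i(\eta)}\delta_{y_i}}{\sum_{i}p_i\,e^{\Lambda_i(\eta)}} ,
\end{equation}
where the sums are finite, $p_i>0$, $y_i\in\T^d$, and each $\Lambda_i(\eta)$ is a linear function of the values of $\eta$ at finitely many points. We first realise these maps, using the following paths, which are constructed in Appendix \ref{app}.

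\begin{lemma}[Paths with prescribed coils]\label{lem:paths}
Let $x_1,\dots,x_J\in\T^d$, not necessarily distinct, and let $c\ge1$ and $\zeta\in(0,1)$. There is $B\geq1$ such that, for every $r\in(0,1]$, there is a $B$-insulated lattice path with
\[
h\le\zeta,\qquad h^{-1}\le Br^{-1/(d-1)},\qquad r\ell\le B,
\]
which contains $J$ disjoint subpaths, called \emph{coils}, in the order $1,\dots,J$. The $j$th coil lies within distance $\zeta$ of $x_j$, and has at least $c/(rh)$ edges in each of the directions $\pm e_1,\dots,\pm e_d$.
\end{lemma}

\begin{proposition}\label{prop:gibbs}
Theorem \ref{thm:univ} holds when $G$ is a Gibbs map $\cG$. Given also $\phi\in C(\T^d)$ and $n\ge1$, one can require in addition that the Taylor coefficients at $t=0$ of $\mu_{b+rt\eta}(\phi)-\cG(t\eta)(\phi)$, up to order $n$, have modulus at most $\delta$ for all $\eta\in P$.
\end{proposition}
\begin{proof}
Enlarging $P$, we may assume that $t\eta\in P$ whenever $\eta\in P$ and $|t|\le1$. Normalise $\sum_ip_i=1$ and put $\Lambda_0=0$. Write each $\Lambda_i-\Lambda_{i-1}$ as a finite sum of terms $a\,\tau\cdot\eta(x)$, with $a>0$ and $\tau\in\{\pm e_1,\dots,\pm e_d\}$. List the points $x$ occurring in $\Lambda_1-\Lambda_0$, then $y_1$, then the points occurring in $\Lambda_2-\Lambda_1$, then $y_2$, and so on. Call the list $x_1,\dots,x_J$, and let $c$ be one plus the sum of all the coefficients $a$. Apply Lemma \ref{lem:paths} with a small $\zeta$.

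In the coil of a term $a\,\tau\cdot\eta(x)$, declare open $\lfloor a/(2rh)\rfloor$ edges of direction $\tau$. Close all other edges of the path. Then $|\Sigma_\eta|\le cL$ everywhere. On the parameter interval $I_i$ of the coil of $y_i$, the function $\Sigma_\eta$ is constant, and
\[
|\Sigma_\eta-\Lambda_i(\eta)|\le c\,\omega_P(\zeta)+2JL\zeta ,
\]
where $\omega_P$ is a common modulus of continuity of the elements of $P$. Take
\[
w=\frac\zeta\ell+(1-\zeta)\sum_i\frac{p_i}{|I_i|}\mathbf 1_{I_i}.
\]
Comparing \eqref{eq:model} with \eqref{eq:gibbs}, we see that $\bar\mu_\eta\to\cG(\eta)$ as $\zeta\to0$, uniformly in $\eta\in P$ and $r\in(0,1]$.

Fix a small $\zeta$. Since $|I_i|\ge1/r\ge\ell/B$, we have $\zeta\le\ell w\le1+B$. After enlarging $B$, still independently of $r$, we can apply Proposition \ref{prop:wire} with any accuracy. The bound on $h^{-1}$ gives \eqref{eq:size}. This proves the first assertion.

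For the second we use a consequence of Montel's theorem and the identity theorem. If holomorphic functions on a fixed disc centred at $0$ are uniformly bounded and tend to zero on the real diameter, then their Taylor coefficients tend to zero. We apply this twice. The functions $\bar\mu_{t\eta}(\phi)-\cG(t\eta)(\phi)$ are holomorphic and uniformly bounded for $|t|<1/(cL)$, a disc independent of $\zeta$. So their first coefficients are uniformly small when $\zeta$ is small. With $\zeta$ and $B$ now fixed, Proposition \ref{prop:wire}(iii) provides a disc on which the functions $\mu_{b+rt\eta}(\phi)-\bar\mu_{t\eta}(\phi)$ are uniformly bounded, whatever the accuracy chosen in that proposition. So their first coefficients can be made uniformly small as well.
\end{proof}

\subsection{Approximation by Gibbs maps}
We use the classical approximation by normalised Gaussian kernels. Let $\Pi\eta\in\R^m$ list the values of $\eta$ at finitely many points. Let $g_a\colon\R^m\to(0,1)$ be finitely many smooth functions with $\sum_ag_a=1$. For a finite set $\mathcal Z\subset\R^m$ and $\beta>0$, put
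\begin{equation}\label{eq:kernel}
\hat g_a(z)=\frac{\sum_{z'\in\mathcal Z}g_a(z')\,e^{-\beta|z-z'|^2}}{\sum_{z'\in\mathcal Z}e^{-\beta|z-z'|^2}} .
\end{equation}
As $\mathcal Z$ runs through larger and finer grids, $\hat g_a$ tends to the convolution of $g_a$ with a Gaussian. This tends to $g_a$ as $\beta\to\infty$. Both limits hold in $C^n$ on bounded sets, for every $n$. Cancelling the factor $e^{-\beta|z|^2}$ in \eqref{eq:kernel} shows that, for any points $y_a$,
\[
\eta\mapsto\sum_a\hat g_a(\Pi\eta)\,\delta_{y_a}
\]
is a Gibbs map, with weights $g_a(z')e^{-\beta|z'|^2}$ and functionals $2\beta z'\cdot\Pi\eta$.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Integrate a fine partition of unity on $\T^d$ against $G(\eta)$, and mix the resulting weights with a small multiple of the uniform weights. This gives finitely many rational points $y_a$ and positive continuous functions $G_a$ on $P$, with sum $1$, such that
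\begin{equation}\label{eq:atoms}
\sup_{\eta\in P}\cW\Big(G(\eta),\sum_aG_a(\eta)\delta_{y_a}\Big)\le\delta/3 .
\end{equation}
Point evaluations separate the elements of $P$. By the Stone--Weierstrass theorem, the functions $\log G_a$ are uniformly approximated by polynomials in $\Pi\eta$, for a suitable $\Pi$. Exponentiating and normalising, we approximate $G_a$ by $g_a\circ\Pi$, with $g_a$ as above. By \eqref{eq:kernel}, $G$ is within $2\delta/3$ of a Gibbs map, and Proposition \ref{prop:gibbs} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
If (ii) holds, then for each $\delta$ the bound $C_0r_i^{-1/(d-1)}$ in Theorem \ref{thm:univ} is at most $M_i$ for all large $i$. This gives (i). If $r_iM_i^{d-1}$ is bounded along a subsequence, then Theorem \ref{thm:series} shows that any limit map satisfies $G(\eta)\le C\,G(\eta')$ for all $\eta,\eta'\in P$. This excludes continuous maps that take two different Dirac masses as values.
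\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jet}]
We may assume that $\phi(y_0)=\min\phi=0$ and $\phi(y_1)=\max\phi=1$. As above, there are $\Pi$ and a smooth $g\colon\R^m\to(0,1)$ with $|g\circ\Pi-F|\le\delta/4$ on $P$. The functional $\Lambda$ is a vector measure and $P$ is equicontinuous. After adding evaluation points, we therefore have $\lambda\in\R^m$ with $|\Lambda(\eta)-\lambda\cdot\Pi\eta|\le\delta/4$ on $P$.

Let $\chi\colon\R^m\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Put
\[
g_1(z)=g(z)+\chi(z/\rho)\big(g(0)+\lambda\cdot z-g(z)\big),\qquad g_0=1-g_1 .
\]
For $\rho>0$ small, $g_1$ takes values in $(0,1)$ and is within $\delta/4$ of $g$. Near $0$ it is affine with gradient $\lambda$. The Gibbs map given by \eqref{eq:kernel} satisfies $\cG(t\eta)(\phi)=\hat g_1(t\Pi\eta)$, and $\hat g_1$ can be taken arbitrarily close to $g_1$ in $C^n$ on a ball containing $0$ and $\Pi P$. Proposition \ref{prop:gibbs} now gives all the assertions.
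\end{proof}

\subsection{Gradient drifts}
For gradient drifts all edges have to be open, so we use circulations in place of point evaluations.

\begin{proof}[Proof of Theorem \ref{thm:grad}]
By a \emph{walk} we mean a curve made of finitely many axis-parallel segments with rational endpoints, possibly with self-intersections. Take $y_a$ and $G_a$ as in \eqref{eq:atoms}. Choose walks $\pi_a$ from $0$ to $y_a$, and put
\[
p_a(\eta)=G_a(\eta)\exp\Big(-2\int_{\pi_a}\eta\cdot dx\Big).
\]
A continuous field with zero circulation along all closed walks based at $0$ is a gradient, so these circulations separate the elements of $P$. Let $\epsilon\in(0,1)$. By compactness, there are $\zeta>0$ and closed walks $c_1,\dots,c_m$ based at $0$ such that $\Pi\eta:=(2\int_{c_l}\eta\cdot dx)_{l\le m}$ satisfies
\[
|\Pi\eta-\Pi\eta'|\le3\zeta\ \Longrightarrow\ \max_a|\log p_a(\eta)-\log p_a(\eta')|\le\epsilon\qquad(\eta,\eta'\in P).
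\]
Choose finitely many $\eta_i\in P$ and $z_i\in\mathbb Q^m$ such that $|z_i-\Pi\eta_i|\le\zeta$ and the balls of radius $\zeta$ about the $z_i$ cover $\Pi P$. Define $\cG$ by formula \eqref{eq:gibbs}, with atoms $y_a$ indexed by the pairs $(i,a)$, weights $p_a(\eta_i)e^{-\beta|z_i|^2}$ and functionals
\[
\Lambda_{ia}(\eta)=2\beta z_i\cdot\Pi\eta+2\int_{\pi_a}\eta\cdot dx .
\]
The mass of the pair $(i,a)$ is proportional to
\[
e^{-\beta|z_i-\Pi\eta|^2}\,G_a(\eta)\,\frac{p_a(\eta_i)}{p_a(\eta)}.
\]
As $\beta\to\infty$, the total mass of the indices with $|z_i-\Pi\eta|>2\zeta$ tends to zero uniformly on $P$. For the other indices the last ratio lies in $[e^{-\epsilon},e^\epsilon]$. So $\cG$ is within $\delta/2$ of $G$ when $\epsilon$ is small and $\beta$ is large. We choose $\beta$ such that all $2\beta z_i$ belong to $\Z^m$.

Each $\Lambda_{ia}(\eta)$ is now twice the line integral of $\eta$ along a walk from $0$ to $y_a$. Run along each of these walks and back again, one after the other. The resulting walk has, for each $(i,a)$, a marked time at which it is at $y_a$ and twice the accumulated line integral equals $\Lambda_{ia}(\eta)$.

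Since $d\ge3$, moving the vertices slightly into general position makes this walk a simple arc. Replace the arc by a fine lattice staircase and erase the loops, which are small because the arc is simple. This produces lattice paths of bounded length that converge uniformly to the walk, after reparametrisation. Their accumulated line integrals therefore converge, uniformly on the compact set $P$.

Take one of these paths, sufficiently close to the walk, with all edges open and $r=1$. Let $w$ be positive, continuous and concentrated near the marked times, in the proportions given by the weights. Then $\bar\mu_\eta$ is within $\delta/4$ of $\cG(\eta)$ on $P$. A single path and a single such $w$ satisfy the hypotheses of Proposition \ref{prop:wire} for some $B$, and the resulting drift is a gradient.
\end{proof}

\section{Optimal response}\label{sec:opt}

Part (a) of Theorem \ref{thm:opt} combines \eqref{eq:T} with a standard argument for smooth functions on small Hilbert balls, compare \cite{Polyak}. Part (b) follows from Theorem \ref{thm:jet}.

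\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) By Theorem \ref{thm:series},
\[
|J(\eta)-J(0)-\langle v,\eta\rangle_\cH|\le\frac{\kappa^2}{1-\kappa}\le2\kappa^2\qquad\text{on }P.
\]
This gives the first assertion. By \eqref{eq:T}, the $n$th term of the series for $J$ is the diagonal of an $n$-linear form on $\cH$ of norm at most $\kappa^n$. Hence, on $P$,
\[
\|D^2J\|\le\sum_{n\ge2}n(n-1)\kappa^n=\frac{2\kappa^2}{(1-\kappa)^3}\le16\kappa^2 .
\]
If $\|v\|_\cH\ge48\kappa^2$, then $\|\nabla J\|_\cH\ge32\kappa^2$ on $P$. So $\nabla J/\|\nabla J\|_\cH$ is a $\frac12$-contraction of $P$. Let $\eta_*$ be its fixed point. Every local maximiser is a fixed point, by the first-order condition. Conversely, for $\eta\in P$ we have $\langle\eta_*,\eta-\eta_*\rangle_\cH\le-\frac12\|\eta-\eta_*\|_\cH^2$, and Taylor's formula gives
\[
J(\eta)\le J(\eta_*)-16\kappa^2\|\eta-\eta_*\|_\cH^2+8\kappa^2\|\eta-\eta_*\|_\cH^2 .
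\]
Thus $\eta_*$ is the global maximiser.

(b) The ball $P$ is compact in $C(\T^d;\R^d)$, and on $P$ the uniform topology coincides with the weak topology of $\cH$. Fix a unit vector $e\in\cH$. Choose a continuous $g\colon[-1,1]\to[0,1]$ such that
\[
g=1\text{ on }[-1,-\tfrac34],\quad g(-\tfrac12)=0,\quad g(0)=\tfrac12,\quad g\le\tfrac12\text{ on }[-\tfrac12,1],\quad g=0\text{ on }[\tfrac34,1].
\]
We also require that there be $n$ disjoint closed subintervals of $(0,\frac34)$, on each of which $g$ vanishes at the endpoints and reaches the value $\frac12$. Let $F(\eta)=g(\langle e,\eta\rangle_\cH)$.

The embedding of $\cH$ is injective, so its adjoint has dense range. Hence some continuous linear functional $\Lambda$ on $C(\T^d;\R^d)$ is within $\delta/8$ of $\frac12\langle e,\cdot\rangle_\cH$ on $P$. Theorem \ref{thm:jet} with accuracy $\delta/8$ gives a drift of the required size with
\[
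\sup_P|J-F|\le\delta/8,\qquad\|v-e/2\|_\cH\le\delta/4 .
\]
Then $\|\eta_{\mathrm{opt}}-e\|_\cH\le\delta$, and the four displayed inequalities of the statement follow.

By Theorem \ref{thm:series}, $J$ is continuous for the uniform topology. It thus attains its maximum on each of the $n$ compact slabs of $P$ defined by the chosen intervals. The maximiser is on neither bounding hyperplane, so it is a local maximiser in $P$, with value at most $\frac12+\delta$. Finally, a continuous path from $0$ along which $J$ is non-decreasing cannot meet the hyperplane $\langle e,\eta\rangle_\cH=-\frac12$, where $J\le\delta/8$. It therefore stays in the region where $J\le\frac12+\delta$.
\end{proof}

\begin{remark}
Compactness of $P$ cannot simply be dropped. Let $P$ be the unit ball of $L^\infty(\T^d;\R^d)$, and let $u$ solve $\frac12\Delta u+(b+r\eta)\cdot\nabla u=J(\eta)-\phi$. Then
\[
J(\eta')-J(\eta)=r\int(\eta'-\eta)\cdot\nabla u\,d\mu_{b+r\eta'} .
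\]
At a local maximiser, the first-order condition forces $\eta\cdot\nabla u=|\nabla u|$ almost everywhere. The integrand is then non-positive for every $\eta'\in P$, so every local maximiser is global. This is the classical verification argument of ergodic control \cite{ABG}. Thus Sobolev balls, on which the infinitesimal problem has an explicit solution, admit traps at finite amplitude that the supremum-norm ball never has.
\end{remark}

\appendix
\section{Insulated lattice paths}\label{app}

We first construct one coil in the lattice $\Z^d$, $d\ge2$, by widening the gaps of Peano's curve.

\begin{lemma}\label{lem:coil}
There are $k_0,c_d,B_d>0$, depending only on $d$, with the following property. For each integer $k\ge k_0$ there are an integer $n_k\in[\frac12 3^k,2\cdot3^k]$ and an injective path along edges of $\Z^d$, contained in $[0,n_k]^d$ and going from $0$ to $(n_k,\dots,n_k)$, such that
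\begin{enumerate}
\item[(i)] its length is at most $2\cdot3^{dk}$, and it has at least $c_d3^{dk}$ edges in each of the $2d$ directions;
\item[(ii)] any two of its points at Euclidean distance $D$ are joined by a subpath of length at most $B_de^{B_dD}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Step 1: Peano's ordering.}
The set $\{0,\dots,3^k-1\}^d$ has an ordering from $0$ to the opposite corner in which consecutive points are neighbours and each triadic block of side $3^l$ is visited consecutively. For $k=1$ this is the usual back-and-forth ordering of $\{0,1,2\}^d$. In it, a step from $z$ in the $i$th coordinate is positive exactly when $\sum_{j\ne i}z_j$ is even. For the inductive step, visit the $3^d$ large blocks $z$ in this order. In block $z$ use the previous ordering, reflected in each coordinate $i$ for which $\sum_{j\ne i}z_j$ is odd. When $z_i$ changes by one, the reflection in coordinate $i$ is unchanged and all other reflections are switched. Hence the exit point of each block is a neighbour of the entry point of the next.

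\textit{Step 2: stretching.}
Let $v(i)$ be the exponent of $3$ in the integer $i\ge1$. Define
\[
\sigma(0)=0,\qquad\sigma(i)-\sigma(i-1)=1+v(i),
\]
so that $i\le\sigma(i)\le\frac32i$. Apply $\sigma$ to every coordinate, join consecutive points by segments, and put $n_k=\sigma(3^k-1)$. The resulting path is injective.

A step between the coordinate values $i-1$ and $i$ is said to have level $v(i)$. It becomes a segment of length $1+v(i)$. A step has level at least $l$ exactly when it joins two blocks of side $3^l$, that is, when its index in the ordering is divisible by $3^{dl}$. Consequently the part of the path in one block of side $3^l$ has length at most
\[
\sum_{j\ge0}3^{d(l-j)}\le2\cdot3^{dl}.
\]
Also, after stretching, different blocks of side $3^l$ are at distance at least $l+1$.

Each block of side $3$ contains a step parallel to each axis. So at least $3^{d(k-1)}$ edges are parallel to a given axis, and the numbers of those pointing in the two senses differ by $n_k$. Since $d\ge2$, this proves (i) for large $k$.

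\textit{Step 3: insulation.}
Let $x,x'$ be points of the path at distance $D$, lying on different segments, and let $l=\min(k,\lceil3D\rceil)$. No value of $\sigma$ lies strictly inside the range of the varying coordinate of a segment.

Suppose first that the two segments are not parallel with the same range. Then each of $x,x'$ is within $D$ of an endpoint of its own segment. These endpoints are within $3D$ of each other, so they lie in one block of side $3^l$. The distance along the path is at most $2D+2\cdot3^{dl}$.

Suppose now that the segments are parallel with the same range, and let $l'$ be their common level. Their lower endpoints are within $D$ of each other, so they lie in one block of side $3^l$. The indices of the two steps therefore differ by at most $3^{dl}$. They are distinct multiples of $3^{dl'}$, so $l'\le l$. The distance along the path is at most $2(l+1)+2\cdot3^{dl}$. This proves (ii).
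\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:paths}]
Choose distinct rational points $x_j'$ within $\zeta/2$ of $x_j$. A simple polygonal arc does not disconnect $\T^d$ when $d\ge2$. So there is a simple arc with axis-parallel sides and rational vertices that passes through $x'_1,\dots,x'_J$ in this order, with direction $e_1$ near each of them.

Let $m$ be a large common denominator, with $\sqrt d/m\le\zeta/2$, and put $Q_j=x_j'+[0,1/m]^d$. Remove from the arc the segment from $x_j'$ to $x_j'+2e_1/m$. Join the upper corner of $Q_j$ to $x_j'+2e_1/m$ by one edge of length $1/m$ in each of the directions $e_1,-e_2,\dots,-e_d$, in this order. For large $m$ we obtain a chain of closed cubes and closed edges of the grid of mesh $1/m$. In this chain only consecutive members meet, and they meet at a single corner. The chain does not depend on $r$, and the constants $C$ below may depend on it and on $c$.

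Given $r$, let $k\ge k_0$ be the least integer with $c_d3^{(d-1)k}\ge2cm/r$. Then $3^{(d-1)k}\le C/r$. Put $h=1/(mn_k)$, and fill each $Q_j$ with the path of Lemma \ref{lem:coil}, scaled by $h$. This gives a lattice path in which each coil has at least $c_d3^{dk}\ge c/(rh)$ edges in each direction. Moreover,
\[
h\le\zeta,\qquad h^{-1}\le2m3^k\le Cr^{-1/(d-1)},\qquad\ell\le C+2J3^{dk}h\le Chn_k^d\le C/r .
\]

It remains to check \eqref{eq:ins} for two points at distance $D$. If $D\ge1/m=hn_k$, then $\ell\le Chn_k^d\le Che^{dD/h}$, which suffices. If $D<1/m$, the points lie in the same member of the chain or in consecutive members, since disjoint cells of the grid are at distance at least $1/m$. Within one member, the bound is trivial for an edge and is Lemma \ref{lem:coil}(ii) for a cube. Consecutive members meet at an angle of at least $\pi/2$. Both points are then within $D$ of the common corner, and we apply the bound within one member twice.
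\end{proof}

\end{document}
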